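\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\tnu}{\widetilde{\nu}}

\title{Limits of signal detection via Phi-divergences\\ for general exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Summary:} Tests based on $\Phi$-divergences detect dense signals from a regular exponential family up to the same boundary as the likelihood ratio test, although they do not use the sufficient statistic $T$. We determine how far this extends when $T$ may have a heavy left tail under the noise. Let the signal probability be $n^{-\beta}$, $0<\beta<1/2$, and the natural parameter $n^{-r}$. For continuous $T$ with tail index $a>0$ the tests succeed if $r<(1-2\beta)/\min\{2a,2\}$. No test improves on this for all continuous $T$ with the given law, whereas the likelihood ratio test reaches $(1-2\beta)/\min\{a,2\}$. For measurable $T$ with a given law, some vanishing parameter can be detected without knowing $T$ if and only if the mean is finite. If the left tail has density at least of order $t^{-2}$, then for every sequence of tests and every $\Theta_n=o(1/\log n)$ there is one fixed exponential family against which the tests have no asymptotic power at any parameter below $\Theta_n$, even if every observation is a signal. The order $1/\log n$ is sharp: in every nondegenerate exponential family and for every $c>0$, the $\Phi$-divergence tests detect dense signals at all but a vanishing fraction of the parameters below $c/\log n$.
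\end{abstract}

\section{Introduction}\label{sec:intro}

Screening a long list of measurements for a small share of weak effects is a routine task in fields such as genomics and astronomy, see the survey \cite{DJ15}. The law of the effects is seldom known, so one looks for tests that do not use it. We ask what such tests can achieve when the signals come from an unspecified exponential family.

The noise distribution is known and continuous. We therefore work with $p$-values and take it to be the uniform distribution $P_0$ on $(0,1)$. Throughout, $\nu$ is a probability measure on $\R$ which is not a point mass and satisfies
\begin{equation}\label{eq:omega}
 \omega(\vt)=\int e^{\vt t}\dd\nu(t)<\infty\quad\text{for all }\vt\ge0 .
\end{equation}
Put $\ell_\vt(t)=e^{\vt t}/\omega(\vt)$, and let $\cT(\nu)$ be the set of measurable $T:(0,1)\to\R$ with law $\nu$ under $P_0$. Each $T\in\cT(\nu)$ generates an exponential family $(P_{T,\vt})_{\vt\ge0}$ with densities $\ell_\vt\circ T$. From $n$ i.i.d.\ observations we test
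\begin{equation}\label{eq:problem}
 \mathcal H_{0,n}:X_1\sim P_0\quad\text{versus}\quad \mathcal H_{1,n}:X_1\sim Q_{T,\eps_n,\vt_n},
 \qquad Q_{T,\eps,\vt}=(1-\eps)P_0+\eps P_{T,\vt}.
\end{equation}
The statistic $T$ never depends on $n$. Tests \emph{completely separate} the hypotheses if the sum of their two error probabilities tends to $0$, and they have \emph{no power} if it tends to $1$. For $\eps_n=n^{-\beta}$ the signals are called dense if $\beta<1/2$ and sparse if $\beta>1/2$. Unspecified limits refer to $n\to\infty$, and $n\ge3$.

For sparse normal mixtures the detection boundary is due to Ingster \cite{I97}. Donoho and Jin \cite{DJ04} showed that higher criticism attains it, and Jager and Wellner \cite{JW07} proved the same for a family of statistics $S_n(s)$ based on $\Phi$-divergences. Dense normal mixtures were treated by Cai, Jeng and Jin \cite{CJJ11}, and general sparse mixtures by Cai and Wu \cite{CW14}; see also \cite{DJa18}. Our starting point is Theorem~4.6 of Ditzhaus \cite{D19}. For $\eps_n=n^{-\beta}$, $\beta\in(0,1/2)$, and $\vt_n=n^{-r}$ it states that every $S_n(s)$, $s\in\R$, completely separates the hypotheses in \eqref{eq:problem} if
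\begin{equation}\label{eq:regular}
 r<\tfrac12-\beta ,
\end{equation}
and that no test has power if $r>1/2-\beta$. Neither monotonicity nor continuity of $T$ is required, so on this scale it costs nothing not to know $T$.

The hypotheses printed in that theorem are \eqref{eq:omega} and a positive variance. Its proof expands $\omega$ around $0$ and thus needs $\omega$ to be finite on both sides of the origin. We call this the regular case, and our results agree with the theorem there. Condition \eqref{eq:omega} alone, however, allows any left tail, as in the inverse Gaussian and other tempered stable families. We show that both halves of the statement can then fail, and we determine what replaces them.
\begin{enumerate}
\item[(i)] If $T$ is continuous but unknown, detectability is governed by $\int\min\{\vt|t|,1\}\dd\nu$. The $\Phi$-divergence tests are optimal among all tests up to a factor $\log\log n$. They fall short of the likelihood ratio boundary when $\nu$ has a tail index in $(0,2)$.
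\item[(ii)] If $T$ is only measurable, \eqref{eq:regular} remains sufficient for all $T\in\cT(\nu)$ if and only if $\nu$ has a finite mean. Otherwise every sequence of tests has no power against a single family, simultaneously for all $\beta$ and all $r>0$.
\item[(iii)] Over all exponential families the threshold for $\vt_n$ is of order $1/\log n$. Below this order every sequence of tests can be made powerless. At this order the $\Phi$-divergence tests detect dense signals from every family, for all but a vanishing fraction of the parameters.
\end{enumerate}
Table~\ref{tab} lists the resulting boundaries.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\hline
 & $a\ge2$ & $1<a<2$ & $0<a<1$\\
\hline
$T$ known & $1/2-\beta$ & $(1-2\beta)/a$ & $(1-2\beta)/a$\\
$T$ unknown, continuous & $1/2-\beta$ & $1/2-\beta$ & $(1-2\beta)/(2a)$\\
$T$ unknown, measurable & $1/2-\beta$ & $1/2-\beta$ & $0$\\
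\hline
\end{tabular}
\caption{Detection boundaries for $r$ if $\nu(|t|>x)=x^{-a+o(1)}$ and $0<\beta<1/2$. In the second row the support of $\nu$ is an interval. The $\Phi$-divergence tests attain the last two rows.}\label{tab}
\end{table}

Several earlier results point to limits of higher criticism. Arias-Castro and Ying \cite{AY19} showed that it misses the sparse boundary in location models with polynomial tails. There a scan statistic repairs the loss, while here no test can. Porter and Stewart \cite{PS20} found a loss of smaller order in the normal model. Irregular dense models appear in Arias-Castro and Wang \cite{AW17}, who leave a gap between their upper and lower bounds for generalized Gaussian shifts with shape parameter below $1/2$. Kotekal \cite{K22} gives conditions under which higher criticism is optimal for general sparse mixtures when it is applied to the likelihood ratios, which in our model requires knowledge of $T$.

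Hiding an alternative by a fine random perturbation is a standard device of minimax testing \cite{IS03}, where the alternative is rebuilt for each $n$. Janssen \cite{J00} showed that any goodness-of-fit test has an almost flat local power function outside a finite-dimensional space of directions. Lower bounds with one fixed distribution are known from density estimation \cite{B86,De83}. The difficulty in our setting is that one function $T$ must generate all the alternatives, through a curve that is analytic in $\vt>0$.

Section~\ref{sec:tests} introduces the tests and the likelihood ratio benchmark. Section~\ref{sec:power} gives one tool for complete detection and one for lower bounds. They lead to the main results in Section~\ref{sec:appl}. The proofs follow the discussion, in Section~\ref{sec:proofs}.

\section{The test family and its benchmark}\label{sec:tests}

\subsection{The test statistics}
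For $s\in\R$ let $\phi_s$ be the function on $(0,\infty)$ with $\phi_s(1)=\phi_s'(1)=0$ and $\phi_s''(x)=x^{s-2}$. Write $\mathbb F_n$ for the empirical distribution function and $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics. The statistics of \cite{JW07,D19} are
\[
 S_n(s)=\sup_{X_{1:n}\le x<X_{n:n}}K_s(\mathbb F_n(x),x),\qquad
 K_s(u,v)=v\phi_s\Bigl(\frac uv\Bigr)+(1-v)\phi_s\Bigl(\frac{1-u}{1-v}\Bigr).
\]
Higher criticism corresponds to $s=2$ and the Berk--Jones test to $s=1$. By Theorem~2.1 of \cite{D19} there are constants $r_n\sim\log\log n$ such that, for every $s\in\R$, $nS_n(s)-r_n$ converges in distribution under the null. Hence the type 1 error probability of
\[
 \varphi_n(s)=\mathbf 1\{nS_n(s)>2\log\log n\}
\]
tends to $0$.

\subsection{The likelihood ratio test}
Our results are expressed by the truncated moments
\[
 m_p(\vt)=\int\min\{\vt|t|,1\}^p\dd\nu(t),\qquad p=1,2 .
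\]
If $T$ is known, only its law matters, and a Hellinger computation gives the benchmark.

\begin{theorem}\label{thm:lr}
Let $T\in\cT(\nu)$ and $\eps_n,\vt_n\in[0,1]$. The likelihood ratio test completely separates $\mathcal H_{0,n}$ and $\mathcal H_{1,n}$ if and only if $n\eps_n^2m_2(\vt_n)\to\infty$. All tests have no power if and only if $n\eps_n^2m_2(\vt_n)\to0$.
\end{theorem}

\section{Asymptotic power under the alternative}\label{sec:power}

Our positive results rest on lower bounds for the Kolmogorov distance
\[
 D_T(\vt)=\sup_{0<v<1}\bigl|P_{T,\vt}(0,v]-v\bigr| .
\]
They are combined with the following elementary variant of Theorem~3.1 of \cite{D19}.

\begin{theorem}[Complete detection]\label{thm:complete}
If $n\eps_n^2D_T(\vt_n)^2/\log\log n\to\infty$, then $\varphi_n(s)$ completely separates $\mathcal H_{0,n}$ and $\mathcal H_{1,n}$ for every $s\in\R$.
\end{theorem}

The lower bounds cover many tests at once. A \emph{test class} is a sequence $(\cC_n)$ in which $\cC_n$ is a nonempty set of tests $\varphi:(0,1)^n\to[0,1]$ that is totally bounded in $L^1(P_0^n)$. For a given test class put
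\[
 \Delta_n(T,\eps,\vt)=\sup_{\varphi\in\cC_n}\Bigl|\int\varphi\dd Q_{T,\eps,\vt}^n-\int\varphi\dd P_0^n\Bigr| .
\]
Thus $\Delta_n(T,\eps_n,\vt_n)\to0$ means that no sequence of tests from the class has power.

\begin{remark}[Examples of test classes]\label{rem:class}
Any single sequence of tests forms a test class. It may depend on $\nu$, $\eps_n$ and $\vt_n$. Another test class is
\[
 \cC_n=\bigl\{\mathbf 1\{S_n(s)>c\}:|s|\le n,\ c\in\R\bigr\},
\]
which covers all $s\in\R$ and all critical values. Indeed, $K_s(u,v)$ is continuous in $s$ and strictly convex in $v$. So $S_n(s)$ is the maximum of the variables $K_s(i/n,X_{i:n})$ and $K_s(i/n,X_{i+1:n})$, $1\le i<n$; it is continuous in $s$ and has no atoms. Hence $(s,c)\mapsto\mathbf 1\{S_n(s)>c\}$ maps the compact set $[-n,n]\times[-\infty,\infty]$ continuously into $L^1(P_0^n)$.
\end{remark}

We will draw $T$ at random. At sample size $n$ a coarse part $Z_n$ of the randomness is treated as visible, while the rest is so fine that it acts like independent noise. This noise is described by a Markov kernel $\kappa_n$. We write $\kappa_n\ell_\vt(u)=\int\ell_\vt(t)\,\kappa_n(u,\mathrm dt)$ and $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and $\|\cdot\|_p$ is the norm of $L^p(P_0)$.

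\begin{theorem}[No power]\label{thm:hide}
Let $\nu$, a test class and numbers $\Theta_n>0$ be given. There are numbers $\xi_n>0$ with the following property. Let $T$ be a jointly measurable random function whose realizations lie in $\cT(\nu)$. Let $Z_n$ be random elements on the same probability space, and let $\kappa_n$ be Markov kernels from $(0,1)$ to $\R$ which depend measurably on $Z_n$ and satisfy $\int_0^1\kappa_n(u,\cdot)\dd u=\nu$. Let $U_1,U_2,\dots$ be i.i.d.\ uniform and independent of all these objects. Suppose that for every $n$, almost surely,
\begin{equation}\label{eq:fine}
 \bigl\|\mathcal L\bigl((U_i,T(U_i))_{i\le2n}\mid Z_n\bigr)-(P_0\otimes\kappa_n)^{2n}\bigr\|\le\xi_n .
\end{equation}
Then almost surely, for all sufficiently large $n$,
\begin{equation}\label{eq:hide}
 \Delta_n(T,\eps,\vt)\le\sqrt n\,\eps\,\|\kappa_n\ell_\vt-1\|_2+\frac3n\qquad\text{for all }\eps\in[0,1],\ \vt\in[0,\Theta_n].
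\end{equation}
\end{theorem}

The doubled sample in \eqref{eq:fine} controls the variance of the power over the choice of $T$. This is why we obtain one $T$ for the entire sequence of sample sizes.

\section{Application}\label{sec:appl}

\subsection{Continuous sufficient statistics}
The set $\cT(\nu)$ contains a continuous function if and only if the support of $\nu$ is an interval; the quantile function is then one.

\begin{theorem}\label{thm:cont}
\begin{enumerate}
\item[(a)] Let $T\in\cT(\nu)$. Suppose that $T$ is continuous, or that $T$ is integrable over some nonempty open interval and $\vt_n\to0$. If
\[
 n\eps_n^2m_1(\vt_n)^2/\log\log n\to\infty,
\]
then $\varphi_n(s)$ completely separates $\mathcal H_{0,n}$ and $\mathcal H_{1,n}$ for every $s\in\R$.
\item[(b)] Let $\delta_n,\Theta_n>0$ with $\delta_n\to0$. For every test class there is a locally bounded $T\in\cT(\nu)$, continuous if the support of $\nu$ is an interval, such that
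\[
 \sup\bigl\{\Delta_n(T,\eps,\vt):\eps\in[0,1],\ \vt\in[0,\Theta_n],\ n\eps^2m_1(\vt)^2\le\delta_n\bigr\}\to0 .
\]
\end{enumerate}
\end{theorem}

So ignorance of a continuous $T$ replaces $m_2$ by $m_1^2$. These are of the same order as $\vt\downarrow0$ if $\nu$ has a finite variance, but they may differ by a power of $\vt$ otherwise. We say that $\nu$ has \emph{tail index} $a\in(0,\infty]$ if $\log\nu(|t|>x)/\log x\to-a$ as $x\to\infty$.

\begin{corollary}[Detection boundaries]\label{cor:boundary}
Let $\nu$ have tail index $a\in(0,\infty]$ and an interval as its support. Let $\eps_n=n^{-\beta}$ with $\beta\in(0,1/2)$ and $\vt_n=n^{-r}$ with $r>0$, and put
\[
 \rho_{\mathrm{LR}}(\beta)=\frac{1-2\beta}{\min\{a,2\}},\qquad
 \rho_{\mathrm c}(\beta)=\frac{1-2\beta}{\min\{2a,2\}} .
\]
\begin{enumerate}
\item[(a)] For every $T\in\cT(\nu)$ the likelihood ratio test completely separates the hypotheses if $r<\rho_{\mathrm{LR}}(\beta)$, and no test has power if $r>\rho_{\mathrm{LR}}(\beta)$.
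\item[(b)] If $r<\rho_{\mathrm c}(\beta)$, then every $\varphi_n(s)$ completely separates them for every continuous $T\in\cT(\nu)$.
\item[(c)] For every test class there is one continuous $T\in\cT(\nu)$ with $\Delta_n(T,n^{-\beta},n^{-r})\to0$ for all $\beta\in(0,1/2)$ and $r>\rho_{\mathrm c}(\beta)$. The same $T$ satisfies $\Delta_n(T,n^{-\beta},n^{r})\to0$ for all $\beta>1/2$ and $r\in\R$.
\end{enumerate}
\end{corollary}

The last sentence concerns sparse signals. Theorem~4.4 of \cite{D19} covers statistics that decrease in a regularly varying way from a maximum at the left endpoint. For $T(u)=-u$ and $\vt_n=n^r$ it gives complete detection when $1/2<\beta<(1+\min\{r,1\})/2$. By (c), a continuous rearrangement of this bounded statistic leaves nothing of that region.

\begin{remark}[Monotone statistics]
The loss comes from the arrangement of $T$, not from its tail alone. Let $0<a<2$, $r<\rho_{\mathrm{LR}}(\beta)$, and let $T$ be nondecreasing. For $v_n=\nu(-\infty,-1/\vt_n]=n^{-ar+o(1)}$ we eventually have $P_{T,\vt_n}(0,v_n]\le v_n/(e\,\omega(\vt_n))\le v_n/2$. Hence $nv_n\to\infty$ and
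\[
 \frac{\sqrt n\,\eps_n\,|P_{T,\vt_n}(0,v_n]-v_n|}{\sqrt{v_n}\,\log\log n}\to\infty .
\]
By Theorem~3.1 of \cite{D19} these two conditions imply complete separation by $S_n(s)$ with suitable critical values.
\end{remark}

\subsection{Arbitrary exponential families}
If $\nu$ has a finite mean, every $T\in\cT(\nu)$ is integrable, and Theorem~\ref{thm:cont} settles the case $\vt_n\to0$ without any continuity. An infinite mean changes the picture. Although $m_1(\vt)$ is then of larger order than $\vt$, detection breaks down.

\begin{theorem}[Infinite mean]\label{thm:collapse}
Suppose that $\int|t|\dd\nu(t)=\infty$, and fix a test class.
\begin{enumerate}
\item[(a)] There are numbers $\Theta_n$ with $n^r\Theta_n\to\infty$ for all $r>0$, and some $T\in\cT(\nu)$, such that
\begin{equation}\label{eq:collapse}
 \sup\bigl\{\Delta_n(T,\eps,\vt):\eps\in[0,1],\ \vt\in[0,\Theta_n]\bigr\}\to0 .
\end{equation}
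\item[(b)] Suppose that for some $c_0,t_0>0$
\begin{equation}\label{eq:density}
 \nu(\mathrm dt)\ge c_0\,t^{-2}\dd t\quad\text{on }(-\infty,-t_0].
\end{equation}
Then for all $\Theta_n>0$ with $\Theta_n\log n\to0$ there is some $T\in\cT(\nu)$ satisfying \eqref{eq:collapse}.
\item[(c)] For every positive sequence $\vt_n\to0$, however slow, there is some $T\in\cT(\nu)$ with
\[
 \liminf_{n\to\infty}\ \sup_{\eps\in[0,1]}\Delta_n(T,\eps,\vt_n)=0 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[The exact moment condition]\label{cor:mean}
Let $\eps_n=n^{-\beta}$ with $\beta\in(0,1/2)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\int|t|\dd\nu(t)<\infty$.
\item[(ii)] For $\vt_n=n^{-r}$ with $0<r<1/2-\beta$, every $\varphi_n(s)$ completely separates the hypotheses for every $T\in\cT(\nu)$.
\item[(iii)] For some positive sequence $\vt_n\to0$, some sequence of tests completely separates the hypotheses for every $T\in\cT(\nu)$.
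\end{enumerate}
\end{corollary}

Two examples illustrate the size of the effect. If $-T$ has the L\'evy distribution under the noise, it is inverse Gaussian under the signal. Here $a=1/2$ and \eqref{eq:density} holds. The boundary for $r$ is $2-4\beta$ for known $T$, $1-2\beta$ for unknown continuous $T$, and $0$ for unknown measurable $T$. Next let $\nu(-\infty,-x]=1/\log x$ for $x\ge e$. Again \eqref{eq:density} holds, and $m_2(\vt)\ge1/\log(1/\vt)$ for small $\vt$. With the class of Remark~\ref{rem:class} we obtain a single exponential family in which, at \emph{every} point $(\beta,r)\in(0,1/2)\times(0,\infty)$, the likelihood ratio test separates completely and no test $\mathbf 1\{S_n(s)>c_n(s)\}$ has power.

Our last theorem shows that Theorem~\ref{thm:collapse}(b) is the worst that can happen. It needs no assumption on $T$ or on the left tail of $\nu$.

\begin{theorem}[Sharpness of $1/\log n$]\label{thm:sharp}
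Let $T\in\cT(\nu)$ and $\eps_n=n^{-\beta}$ with $\beta\in[0,1/2)$. If $\Theta_n\to0$ and $\liminf\Theta_n\log n>0$, then for every $s\in\R$
\[
 \frac1{\Theta_n}\int_0^{\Theta_n}Q_{T,\eps_n,\vt}^n\bigl(\varphi_n(s)=1\bigr)\dd\vt\to1 .
\]
\end{theorem}

Consequently, under \eqref{eq:density} and for positive $\Theta_n\to0$, every test class admits a $T$ with \eqref{eq:collapse} if and only if $\Theta_n\log n\to0$. For the necessity, apply the theorem to $\max\{\Theta_n,c/\log n\}$ with $0<c<\limsup\Theta_n\log n$. By Theorem~\ref{thm:collapse}(c), the average in Theorem~\ref{thm:sharp} cannot be replaced by evaluation at any prescribed sequence $\vt_n\to0$.

\section{Discussion}\label{sec:disc}

Outside the regular case the likelihood ratio test is too strong a benchmark for tests that do not know the sufficient statistic. Measured against what such tests can do, the $\Phi$-divergence tests keep their optimality for dense signals: they attain the boundary $\rho_{\mathrm c}$ for continuous statistics and, in the averaged sense of Theorem~\ref{thm:sharp}, the order $1/\log n$ for arbitrary ones. The index $s$ plays no role on these scales. The proof of Theorem~\ref{thm:complete} also applies to the Kolmogorov--Smirnov test, without the factor $\log\log n$. So the condition $\delta_n\to0$ in Theorem~\ref{thm:cont}(b) cannot be relaxed to allow $\delta_n\to\infty$.

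The two constructions differ in regularity. That of Theorem~\ref{thm:cont} composes a quantile function with a continuous map which is piecewise linear on compact sets. That of Theorem~\ref{thm:collapse} is necessarily wild: by Theorem~\ref{thm:cont}(a), a statistic which defeats $\varphi_n(s)$ for some $0<r<1/2-\beta$ is integrable over no interval. For laws with infinite mean that violate \eqref{eq:density}, we have not determined the largest $\Theta_n$ for which \eqref{eq:collapse} can hold.

\section{Proofs}\label{sec:proofs}

The letters $c,C$ denote positive constants that do not depend on $n$, $\eps$ or $\vt$ and may change from line to line.

\begin{lemma}\label{lem:moments}
For $p\in\{1,2\}$ and $\vt\in[0,1]$,
\[
 \vt^p+\int|e^{\vt t}-1|^p\dd\nu(t)+\int|\ell_\vt-1|^p\dd\nu\le Cm_p(\vt).
\]
\end{lemma}

\begin{proof}
We have $m_p(\vt)\ge\vt^pm_p(1)$ and $m_p(1)>0$, which bounds the first term. For the second, use $|e^{\vt t}-1|\le\min\{\vt|t|,1\}$ if $t\le0$ and $e^{\vt t}-1\le\vt e^t$ if $t>0$. For the third, note that $\omega$ is continuous and positive on $[0,1]$, that $\omega(\vt)|\ell_\vt(t)-1|\le|e^{\vt t}-1|+|\omega(\vt)-1|$, and that $|\omega(\vt)-1|^p\le\int|e^{\vt t}-1|^p\dd\nu$.
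\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lr}]
Let $g=\ell_\vt-1$. The squared Hellinger distance between $P_0$ and $Q_{T,\eps,\vt}$ is $H^2=\int(\sqrt{1+\eps g}-1)^2\dd\nu$. The variational distance of the $n$-fold products tends to $1$ if and only if $nH^2\to\infty$, and to $0$ if and only if $nH^2\to0$; see, e.g., \cite{CW14}. Since $(1+\sqrt2)^2<6$,
\[
 \frac{\eps^2}6\int\min\{g^2,1\}\dd\nu\le H^2\le\eps^2\int g^2\dd\nu\le C\eps^2m_2(\vt).
\]
Choose $M$ with $\nu[-M,M]>0$. For $|t'|\le M$ and all $t$,
\[
 |g(t)-g(t')|=\ell_\vt(t')\,|e^{\vt(t-t')}-1|\ge c\min\{\vt|t-t'|,1\}.
\]
The triangle inequality therefore gives
\[
 \int\min\{g^2,1\}\dd\nu\ge c\iint_{|t'|\le M}\min\{\vt|t-t'|,1\}^2\dd\nu(t')\dd\nu(t).
\]
The double integral is at least $c\vt^2$, because $\nu$ is not a point mass. It is also at least $c\int_{|t|\ge2M}\min\{\vt|t|,1\}^2\dd\nu$, because $|t-t'|\ge|t|/2$ on that range. The remaining part of $m_2(\vt)$ is at most $4M^2\vt^2$. Hence $H^2\ge c\eps^2m_2(\vt)$.
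\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Convexity and $\phi_s''(1)=1$ give $\phi_s(x)\ge c\min\{|x-1|,(x-1)^2\}$. Thus $K_s(u,v)\ge v\phi_s(u/v)\ge c(u-v)^2$. Almost surely the jumps of $\mathbb F_n$ have size $1/n$, so restricting $\sup_x|\mathbb F_n(x)-x|$ to $[X_{1:n},X_{n:n})$ lowers it by at most $1/n$. With $G_n$ the distribution function of $Q_{T,\eps_n,\vt_n}$, it follows that
\[
 \sqrt{nS_n(s)}\ge c\Bigl(\sqrt n\,\eps_nD_T(\vt_n)-\sqrt n\sup_x|\mathbb F_n(x)-G_n(x)|-n^{-1/2}\Bigr).
\]
The middle term is bounded in probability under the alternative. Hence the power of $\varphi_n(s)$ tends to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
For $\varphi\in\cC_n$ and $L=1-\eps+\eps\ell_\vt$ with $\eps\in[0,1]$, $\vt\in[0,\Theta_n]$, put
\[
 f\bigl((u_i,t_i)_{i\le n}\bigr)=\varphi(u_1,\dots,u_n)\prod_{i\le n}L(t_i).
\]
The functions $L$ form a compact subset of $L^1(\nu)$, and $\int L^2\dd\nu\le M_n$ for some finite $M_n\ge1$. Let $\Gamma$ be any law on $(0,1)\times\R$ with marginals $P_0$ and $\nu$. For two such functions $f,f'$,
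\[
 \int|f-f'|\dd\Gamma^n\le M_n^{n/2}\|\varphi-\varphi'\|_{L^1(P_0^n)}^{1/2}+n\|L-L'\|_{L^1(\nu)} .
\]
So there is a finite set $\mathcal F_n$ of such functions which approximates every $f$ to within $1/n$ in $L^1(\Gamma^n)$, simultaneously for all $\Gamma$. Define $\xi_n$ by $6|\mathcal F_n|M_n^n\sqrt{\xi_n}=n^{-4}$.

Let $\Gamma_T$ be the law of $W_1=(U_1,T(U_1))$ for fixed $T$, and put
\[
 \pi(f)=\int f\dd\Gamma_T^n,\qquad\overline\pi(f)=\int f\dd(P_0\otimes\kappa_n)^n .
\]
These are the powers of $\varphi$ against $Q_{T,\eps,\vt}$ and against the density $1-\eps+\eps\kappa_n\ell_\vt$. With $W_i=(U_i,T(U_i))$ we have
\begin{align*}
 E[\pi(f)\mid Z_n]&=E[f(W_1,\dots,W_n)\mid Z_n],\\
 E[\pi(f)^2\mid Z_n]&=E[f(W_1,\dots,W_n)f(W_{n+1},\dots,W_{2n})\mid Z_n].
\end{align*}
Under both laws in \eqref{eq:fine} the $t$-coordinates have law $\nu^{2n}$. So both integrands have second moment at most $M_n^{2n}$ under either law. The Cauchy--Schwarz bound
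\[
 \Bigl|\int g\dd(P-P')\Bigr|^2\le2\|P-P'\|\int g^2\dd(P+P')
\]
shows that the two conditional expectations differ from $\overline\pi(f)$ and $\overline\pi(f)^2$ by at most $2M_n^n\sqrt{\xi_n}$. As $0\le\overline\pi(f)\le1$, we get $E(\pi(f)-\overline\pi(f))^2\le6M_n^n\sqrt{\xi_n}$. Chebyshev's inequality yields
\[
 P\Bigl(\max_{f\in\mathcal F_n}|\pi(f)-\overline\pi(f)|>1/n\Bigr)\le n^{-2}.
\]
By the Borel--Cantelli lemma, almost surely $|\pi(f)-\overline\pi(f)|\le3/n$ for all large $n$ and all $f$. Finally, the variational distance of two $n$-fold products is at most $\sqrt n$ times the Hellinger distance of the factors. Since $|\sqrt x-1|\le|x-1|$, this gives $|\overline\pi(f)-\int\varphi\dd P_0^n|\le\sqrt n\,\eps\|\kappa_n\ell_\vt-1\|_2$, and \eqref{eq:hide} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
We treat the two parts separately.
\begin{center}\underline{Part (a)}\end{center}
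By Theorem~\ref{thm:complete} it suffices to prove
\begin{equation}\label{eq:Dm}
 D_T(\vt)\ge c\,m_1(\vt)
\end{equation}
for small $\vt$ if $T$ is integrable over an interval $I$, and for all $\vt$ if $T$ is continuous.

Suppose first that $\nu$ has a finite mean $\overline t$. By dominated convergence, $(\ell_\vt\circ T-1)/\vt\to T-\overline t$ in $L^1(P_0)$ as $\vt\downarrow0$. The integral $\int_0^v(T-\overline t)\dd P_0$ is nonzero for some $v$, and $m_1(\vt)\le\vt\int|t|\dd\nu$. This gives \eqref{eq:Dm} for small $\vt$.

If the mean is infinite, then $\vt=o(m_1(\vt))$ as $\vt\downarrow0$. The positive half-line contributes $O(\vt)$ to both $m_1(\vt)$ and $1-\omega(\vt)$, and $1-e^{-x}\ge(1-e^{-1})\min\{x,1\}$ for $x\ge0$. Hence $1-\omega(\vt)\ge m_1(\vt)/2$ for small $\vt$. Integrability over $I$ yields
\[
 2D_T(\vt)\ge P_{T,\vt}(I)-P_0(I)=\frac{P_0(I)(1-\omega(\vt))+O(\vt)}{\omega(\vt)},
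\]
and \eqref{eq:Dm} again holds for small $\vt$.

Now let $T$ be continuous. There are an open interval $I$ and a number $b$ with $T\le b$ on $I$ and $\nu(b,\infty)>0$. Then $P_{T,\vt}(I)\to0$ as $\vt\to\infty$. Since $D_T$ is continuous and positive on $(0,\infty)$, it is bounded away from $0$ on every $[\vt_0,\infty)$ with $\vt_0>0$. As $m_1\le1$, \eqref{eq:Dm} holds for all $\vt$.

\begin{center}\underline{Part (b)}\end{center}
\emph{Step 1: random folding.} Let $0<\eta<p<1/2$, and let $[a',b']$ be either of the intervals $J=[\eta,p]$ and $J'=[1-p,1-\eta]$. Cut it into cells by the points of a Poisson process of intensity $\lambda$. On each cell except the last, let $\psi$ rise linearly from $a'$ to $b'$ on the first half and fall linearly back to $a'$ on the second half. On the last cell let it rise linearly from $a'$ to $b'$. Outside $J\cup J'$ put $\psi(u)=u$. Then $\psi$ is continuous. It preserves $P_0$, because each linear piece is mapped onto all of $[a',b']$.

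Let $A$ be the Markov kernel that redraws a point of $J$ uniformly from $J$, a point of $J'$ uniformly from $J'$, and fixes all other points. For every $m\in\N$,
\begin{equation}\label{eq:fold}
 \bigl\|\mathcal L\bigl((U_i,\psi(U_i))_{i\le m}\bigr)-(P_0\otimes A)^m\bigr\|\to0\quad\text{as }\lambda\to\infty .
\end{equation}
To see this, fix at most $m$ distinct points in the interior of $J\cup J'$, with disjoint $d$-neighborhoods contained in $J\cup J'$. Their distances to the nearest Poisson points on the left and on the right, truncated at $d$, are independent truncated exponential variables. Except with probability at most $2me^{-\lambda d}$ no truncation occurs. Then none of the points lies in a last cell, and their relative positions in their cells are $E_i/(E_i+E_i')$ for i.i.d.\ exponential $E_i,E_i'$. These ratios are i.i.d.\ uniform, and the tent map preserves the uniform law. Dominated convergence gives \eqref{eq:fold}.

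\emph{Step 2: choice of constants.} Let $q$ be the quantile function of $\nu$ and $g_\vt=\ell_\vt\circ q-1$. For every $\eta\in(0,1/2)$ there is a constant $C(\eta)$ such that for all $\vt\ge0$
\begin{equation}\label{eq:gbounds}
 \|g_\vt\|_1\le Cm_1(\vt),\qquad\sup_{[\eta,1-\eta]}|g_\vt|\le C(\eta)\,m_1(\vt).
\end{equation}
For $\vt\le1$ this follows from Lemma~\ref{lem:moments}, since $q$ is bounded on $[\eta,1-\eta]$. For $\vt\ge1$ we have $m_1(\vt)\ge m_1(1)$, and the nondecreasing probability density $\ell_\vt\circ q$ is at most $1/\eta$ on $(0,1-\eta]$.

Put $p_j=1/(4j)$. Choose integers $j_n\ge2$ with $j_n\to\infty$ and $j_n^2\delta_n\to0$. Each $j$ equals $j_n$ for only finitely many $n$, and $\sup_{\vt\le\Theta_n}\|g_\vt\|_4<\infty$. So there is a decreasing sequence $\eta_j\in(0,p_j/2]$ such that the sets $O_j=(0,\eta_j)\cup(1-\eta_j,1)$ satisfy
\begin{equation}\label{eq:outer}
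 \sqrt n\sup_{\vt\le\Theta_n}\|g_\vt\mathbf 1_{O_{j_n}}\|_2\le1/n .
\end{equation}
Note that $\eta_j\le p_{j+1}$. Choose integers $1\le k_n<j_n$ with $k_n\to\infty$ and $C(\eta_{k_n})^2\delta_n\to0$. Take $\xi_n$ from Theorem~\ref{thm:hide}. Let $\psi_1,\psi_2,\dots$ be independent foldings for $(\eta,p)=(\eta_j,p_j)$, with intervals $J_j,J_j'$ and kernels $A_j$. Make the intensity of $\psi_j$ so large that the distance in \eqref{eq:fold} with $m=2n$ is at most $2^{-j}\xi_n$ for each of the finitely many $n$ with $k_n<j$.

\emph{Step 3: the statistic.} Put $T_k=q\circ\psi_1\circ\dots\circ\psi_k\in\cT(\nu)$. On $(p_{k+1},1-p_{k+1})$ all $T_j$ with $j\ge k$ coincide. Hence $T=\lim_kT_k$ exists, lies in $\cT(\nu)$ and is locally bounded. If the support of $\nu$ is an interval, $q$ is continuous, and so is $T$.

Fix $n$, write $k=k_n$ and $j=j_n$, and let $Z_n=(\psi_1,\dots,\psi_k)$. We obtain $T(u)$ by applying $\dots,\psi_{k+2},\psi_{k+1}$ to $u$ in this order, and then $T_k$. Only finitely many of these maps move the point. Let $\kappa_n(u,\cdot)$ be the law of the outcome when each of these $\psi_i$ is replaced by a step of $A_i$. Applied to $(U_1,\dots,U_{2n})$ and started at a finite index, the two procedures are Markov chains whose steps all preserve $P_0^{2n}$. The distance between the laws of their paths is thus at most the sum of the one-step distances, which is at most $\sum_{i>k}2^{-i}\xi_n\le\xi_n$. Letting the starting index tend to infinity gives \eqref{eq:fine} and $\int_0^1\kappa_n(u,\cdot)\dd u=\nu$.

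\emph{Step 4: the averaged density.} Let $g=\ell_\vt\circ T_k-1$ and $f_i=A_i\cdots A_{k+1}g$, where the kernels act on functions and $f_k=g$. Then $\kappa_n\ell_\vt-1=\lim_if_i$ pointwise. Each $A_i$ is a contraction of $L^1(P_0)$ and of $L^2(P_0)$. By Fatou's lemma, $\|\kappa_n\ell_\vt-1\|_2\le\|f_j\|_2$.

We bound $f_j$ on three sets. On $O_j$ it equals $g_\vt$. On $(p_{k+1},1-p_{k+1})$ it equals $g$, and $|g|\le C(\eta_k)m_1(\vt)$ there because $\psi_1,\dots,\psi_k$ map $[\eta_k,1-\eta_k]$ into itself. Every other point $u$ lies in $J_i\cup J_i'$ for some $k<i\le j$. For the largest such $i$, the value $f_j(u)=f_i(u)$ is an average of $f_{i-1}$ over an interval of length at least $1/(8j)$. Hence $|f_j(u)|\le8j\|g\|_1=8j\|g_\vt\|_1$. By \eqref{eq:gbounds} and \eqref{eq:outer}, all pairs $(\eps,\vt)$ in the statement satisfy
\[
 \sqrt n\,\eps\,\|\kappa_n\ell_\vt-1\|_2\le\sqrt{\delta_n}\bigl(C(\eta_{k_n})+Cj_n\bigr)+1/n\to0 .
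\]
By Theorem~\ref{thm:hide} almost every realization of $T$ has the required property.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boundary}]
The identity $m_p(\vt)=p\vt^p\int_0^{1/\vt}x^{p-1}\nu(|t|>x)\dd x$ gives $m_p(\vt)=\vt^{\min\{a,p\}+o(1)}$ as $\vt\downarrow0$. Parts (a) and (b) follow from Theorems~\ref{thm:lr} and \ref{thm:cont}(a). For (c), apply Theorem~\ref{thm:cont}(b) with $\delta_n=1/\log n$ and $\Theta_n=e^n$, using $m_1\le1$ when $\beta>1/2$.
\end{proof}

For Theorem~\ref{thm:collapse} we split $\nu$ repeatedly into two laws whose Laplace transforms almost agree near $0$, until only point masses remain. The next lemma makes each split possible: a centered perturbation on a bounded set can be offset far out in the tail. Part (a) is a dominated version of the classical fact that signed measures on a half-line can have arbitrary moments \cite{Bo39}. We call a probability measure $\tnu$ \emph{comparable} if $C^{-1}\nu\le\tnu\le C\nu$ for some $C$.

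\begin{lemma}\label{lem:correct}
Suppose that $\int|t|\dd\nu=\infty$. Let $\tnu$ be comparable and $M\ge1$. Let $h_0$ be bounded, vanish outside $[-M,M]$ and satisfy $\int h_0\dd\tnu=0$. For each of the following properties there is a function $h_1$ with $|h_1|\le1/4$, vanishing on $(-M,\infty)$, such that $\Lambda(\vt)=\int(h_0+h_1)(t)e^{\vt t}\dd\tnu(t)$ has that property and $\Lambda(0)=0$.
\begin{enumerate}
\item[(a)] $\Lambda(\vt)=O(\vt^N)$ as $\vt\downarrow0$, for every $N\in\N$.
\item[(b)] $\Lambda(\vt)=O(e^{-c/\vt})$ as $\vt\downarrow0$ for some $c>0$, provided that \eqref{eq:density} holds.
\item[(c)] $\Lambda$ vanishes at infinitely many terms of a given positive null sequence.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the variable $x=-t$ and keep the names of all functions and measures. By \eqref{eq:omega} and comparability, $\int_{[L,\infty)}x\dd\tnu=\infty$ for every $L$. Write $\Lambda_f(\vt)=\int f(x)e^{-\vt x}\dd\tnu(x)$ and $\gamma_j=2^{-j-2}$.

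(a) Fix $j\ge1$. Consider all $f$ with bounded support in $[M,\infty)$ such that
\begin{equation}\label{eq:small}
 |f|\le\gamma_j,\qquad\int|f|\,x^{j-1}\dd\tnu\le\gamma_j .
\end{equation}
Their moment vectors $(\int fx^i\dd\tnu)_{0\le i\le j}$ form a convex symmetric set $\mathcal M\subset\R^{j+1}$. No nonzero polynomial vanishes $\tnu$-a.e.\ on $[M,\infty)$. So $\mathcal M$ spans $\R^{j+1}$ and has $0$ as an interior point. The first $j$ coordinates are bounded by $\gamma_j$ on $\mathcal M$. The last one is unbounded: given $L\ge M$, choose $L'$ with $\int_{[L,L']}x^j\dd\tnu\ge L$; then
\[
 f=\gamma_j\mathbf 1_{[L,L']}\Big/\max\Bigl\{1,\int_{[L,L']}x^{j-1}\dd\tnu\Bigr\}
\]
satisfies \eqref{eq:small} and has $j$th moment at least $\gamma_jL$. Let $e_j$ be the last unit vector and $z\in\R$. If $y\in\mathcal M$ has a sufficiently large last coordinate $y_j$, then $2zy/y_j$ and $2z(e_j-y/y_j)$ both lie in $\mathcal M$. Their midpoint is $ze_j$, so $\mathcal M$ contains the whole last axis.

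We can therefore choose $f_1,f_2,\dots$ successively so that $f_j$ satisfies \eqref{eq:small}, has vanishing moments of orders below $j$, and cancels the $j$th moment of $h_0+f_1+\dots+f_{j-1}$. Put $h_1=\sum_jf_j$. By \eqref{eq:small}, $|h_1|\le1/4$ and $\sum_j\int|f_j|x^i\dd\tnu<\infty$ for every $i$. So all moments of $(h_0+h_1)\tnu$ converge absolutely and vanish. For $x\ge-M$ and $\vt\le1$, the function $e^{-\vt x}$ differs from its Taylor polynomial of degree $N-1$ by at most $e^M\vt^N|x|^N$. This proves (a).

(b) We first construct a smooth integrable function $\chi$ which vanishes on $(-\infty,1/16]$ and satisfies
\begin{equation}\label{eq:kernel}
 |\chi'(x)|\le Cx^{-3}\quad(x>0),\qquad\Bigl|1-\int\chi(x)e^{-\vt x}\dd x\Bigr|\le Ce^{-1/(4\vt)}\quad(\vt>0).
\end{equation}
Write $\widehat g(y)=\int g(z)e^{iyz}\dd z$. Let $g_0$ be a real even Schwartz function with $\widehat g_0=1$ on $[-1,1]$ and $\widehat g_0=0$ outside $[-2,2]$. Let $g_1$ be real, even, smooth and $1$-periodic, with mean $1$ and $g_1=0$ on $[-1/4,1/4]$. The frequencies of $g_1$ are multiples of $2\pi$, so the Schwartz function $g=g_0g_1$ still has $\widehat g=1$ on $[-1,1]$. Put $\chi(x)=g(\sqrt x)/\sqrt x$ for $x>0$ and $\chi(x)=0$ otherwise. Then $\chi$ and $\chi'$ decay faster than any power. For a standard normal $Y$,
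\[
 \int\chi(x)e^{-\vt x}\dd x=\int_\R g(z)e^{-\vt z^2}\dd z=E\,\widehat g\bigl(\sqrt{2\vt}\,Y\bigr).
\]
This differs from $1$ by at most $C\,P(|Y|>(2\vt)^{-1/2})$, which proves \eqref{eq:kernel}.

We may enlarge $M$, so assume that $\tnu(\mathrm dx)\ge c_1x^{-2}\dd x$ on $[M,\infty)$. For $R\ge64M$ put
\[
 f_R(x)=\frac1R\int\chi\Bigl(\frac{x-y}R\Bigr)h_0(y)\dd\tnu(y).
\]
Then $f_R(x)=0$ for $x\le R/32$. For $x>R/32\ge2M$, the identity $\int h_0\dd\tnu=0$ and the mean value theorem give $|f_R(x)|\le C_1Rx^{-3}$, with $C_1$ independent of $R$. Let $f$ be the average of $f_R$ over the $N$ values $R=64M\cdot2^i$, $0\le i<N$. Those with $R<32x$ sum to at most $64x$. Hence $|f(x)|\le64C_1/(Nx^2)\le c_1/(4x^2)$ if $N$ is large. Thus $-f(x)\dd x=h_1(x)\,\tnu(\mathrm dx)$ for a function $h_1$ with $|h_1|\le1/4$ that vanishes for $x<M$. By Fubini's theorem,
\[
 \Lambda(\vt)=\Lambda_{h_0}(\vt)\,\frac1N\sum_R\Bigl(1-\int\chi(x)e^{-R\vt x}\dd x\Bigr),
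\]
and (b) follows from \eqref{eq:kernel}.

(c) Put $z_0=0$. Suppose that we have chosen functions $f_1,\dots,f_{j-1}$ with bounded support and distinct terms $z_1,\dots,z_{j-1}$ of the sequence, such that $h=h_0+f_1+\dots+f_{j-1}$ satisfies $\Lambda_h(z_i)=0$ for $0\le i<j$. Then $\Lambda_h(\vt)=O(\vt)$.

A nontrivial linear combination of the functions $e^{-z_ix}$, $i<j$, has fewer than $j$ real zeros. So these functions are linearly independent in $L^1(\tnu)$ on some bounded interval $[M,M']$. The vectors $(\Lambda_f(z_i))_{i<j}$ with $|f|\le\gamma_j\mathbf 1_{[M,M']}$ therefore fill a neighborhood of $0$. For large $L>M'$ it contains the vector of $\gamma_j\mathbf 1_{[L,L']}$ for every $L'>L$. Subtracting, we find $f$ with bounded support in $[M,\infty)$ such that $|f|\le\gamma_j$, $\Lambda_f(z_i)=0$ for $i<j$, and
\[
 \int xf\dd\tnu\ge\gamma_j\int_{[L,L']}x\dd\tnu-\gamma_jM' .
\]
The right side tends to infinity with $L'$, and $\Lambda_f(\vt)/\vt\to-\int xf\dd\tnu$ as $\vt\downarrow0$. For a suitable $L'$ we thus have $|\Lambda_h(\vt)|<|\Lambda_f(\vt)|$ for all small $\vt>0$. Let $z_j$ be a new term of the sequence in this range, and put $f_j=-f\Lambda_h(z_j)/\Lambda_f(z_j)$. This continues the induction with $|f_j|\le\gamma_j$. The uniformly convergent sum $h_1=\sum_jf_j$ gives $\Lambda(z_j)=0$ for all $j\ge0$.
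\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
The three parts use the corresponding parts of Lemma~\ref{lem:correct}.
\begin{center}\underline{1. Splitting $\nu$ into point masses}\end{center}
Let $y(t)=\tanh t$. For a comparable $\tnu$ let $V(\tnu)>0$ be the variance of $y$ under $\tnu$, and let $y_M$ be the conditional mean of $y$ given $|t|\le M$. Apply Lemma~\ref{lem:correct} to $h_0=\frac18(y-y_M)\mathbf 1_{[-M,M]}$. As $M\to\infty$ we have $\int yh_0\dd\tnu\to V(\tnu)/8$ and $|\int yh_1\dd\tnu|\le\tnu(-\infty,-M]\to0$. For large $M$ the function $h=h_0+h_1$ therefore satisfies
\begin{equation}\label{eq:split}
 |h|\le\frac12,\qquad\int h\dd\tnu=0,\qquad\int yh\dd\tnu\ge\frac{V(\tnu)}{16}.
\end{equation}
Define comparable measures $\nu_b$ for all finite binary words $b$ by
\[
 \nu_\emptyset=\nu,\qquad\nu_{b0}=(1-h_b)\nu_b,\qquad\nu_{b1}=(1+h_b)\nu_b ,
\]
where $h_b$ is such a function for $\tnu=\nu_b$. In part (c) we go through the words one at a time in order of length. After each word we retain only the infinitely many indices $n$ for which its transform vanishes at $\vt_n$.

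Let $B=(B_1,B_2,\dots)$ be i.i.d.\ fair bits. Then $Y_k=\int y\dd\nu_{B_1\dots B_k}$ is a bounded martingale, with limit $Y_\infty$. By \eqref{eq:split}, $V_k=V(\nu_{B_1\dots B_k})\le16|Y_{k+1}-Y_k|\to0$ almost surely. Since $\nu$ is the mean of $\nu_{B_1\dots B_k}$, every $1$-Lipschitz function $g$ satisfies
\[
 \Bigl|Eg(Y_k)-\int g\circ y\dd\nu\Bigr|\le E\sqrt{V_k}\to0 .
\]
Hence $f(B)=\tanh^{-1}(Y_\infty)$ is almost surely finite and has law $\nu$; we set $f=0$ on the exceptional set. The same argument, started at $b$, shows that $f(B)$ has conditional law $\nu_b$ given that $B$ begins with $b$.

\begin{center}\underline{2. The visible levels}\end{center}
Put
\[
 R_k(\vt)=\max_{b\in\{0,1\}^k}\Bigl|\int\ell_\vt\dd\nu_b-1\Bigr| .
\]
The quantity $\omega(\vt)(\int\ell_\vt\dd\nu_b-1)$ is a signed sum of the transforms $\int h_{b'}(t)e^{\vt t}\dd\nu_{b'}(t)$ over the proper initial segments $b'$ of $b$. We now choose positive integers $k_n\to\infty$.

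In part (a), $R_k(\vt)=O(\vt^N)$ for all $k$ and $N$. So $\sqrt n\sup_{\vt\le n^{-1/k}}R_k(\vt)\to0$ for each fixed $k$. If $k_n\to\infty$ slowly enough and $\Theta_n=n^{-1/k_n}$, then
\begin{equation}\label{eq:visible}
 \sqrt n\sup_{\vt\le\Theta_n}R_{k_n}(\vt)\to0 ,
\end{equation}
and $n^r\Theta_n\to\infty$ for all $r>0$.

In part (b), $R_k(\vt)=O(e^{-c_k/\vt})$ with $c_k>0$. Since $\Theta_n\log n\to0$, we have $\sqrt n\,e^{-c_k/\Theta_n}\to0$ for each fixed $k$. Again \eqref{eq:visible} holds if $k_n\to\infty$ slowly enough.

In part (c), for each $k$ we have $R_k(\vt_n)=0$ for infinitely many $n$. Choose $n_1<n_2<\dots$ with $R_k(\vt_{n_k})=0$. Put $\Theta_n=\vt_n$, $k_n=k$ for $n_k\le n<n_{k+1}$, and $k_n=1$ for $n<n_1$.

\begin{center}\underline{3. Hiding the other levels}\end{center}
We flip binary digits at random, as in Owen's scrambling \cite{O95}. Take $\xi_n$ from Theorem~\ref{thm:hide}. Since $k_n\to\infty$, there are positive integers $d_1<d_2<\dots$ with $2n^22^{-d_{k_n+1}}\le\xi_n$ for all $n$. With i.i.d.\ fair bits $\zeta_{k,i}$ define
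\[
 B_k(u)=\lfloor2^{d_k+1}u\rfloor+\zeta_{k,\lfloor2^{d_k}u\rfloor}\pmod 2,\qquad T(u)=f\bigl(B_1(u),B_2(u),\dots\bigr).
\]
On each dyadic interval of length $2^{-d_k}$ the functions $B_1,\dots,B_{k-1}$ are constant, and $B_k$ takes each value on one half. So for every realization of $\zeta$ the $B_k$ are i.i.d.\ fair bits under $P_0$, and $T\in\cT(\nu)$.

Let $Z_n$ consist of the $\zeta_{k,i}$ with $k\le k_n$, and let $\kappa_n(u,\cdot)=\nu_{B_1(u)\dots B_{k_n}(u)}$. Then $\int_0^1\kappa_n(u,\cdot)\dd u=\nu$. Except with probability at most $\xi_n$, the points $U_1,\dots,U_{2n}$ lie in different dyadic intervals of length $2^{-d_{k_n+1}}$. Given such points and $Z_n$, the bits $B_k(U_i)$ with $k>k_n$ and $i\le2n$ are i.i.d.\ and fair. The $T(U_i)$ are then independent with laws $\kappa_n(U_i,\cdot)$. This proves \eqref{eq:fine}.

Since $\|\kappa_n\ell_\vt-1\|_2\le R_{k_n}(\vt)$, Theorem~\ref{thm:hide} shows that almost every realization satisfies
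\[
 \Delta_n(T,\eps,\vt)\le\sqrt n\,R_{k_n}(\vt)+3/n
\]
for all large $n$, all $\eps\in[0,1]$ and all $\vt\le\Theta_n$. Parts (a) and (b) follow from \eqref{eq:visible}, and part (c) follows by taking $n=n_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Theorem~\ref{thm:cont}(a) and the bound $m_1(\vt)\ge c\vt$ for $\vt\le1$ show that (i) implies (ii). Clearly (ii) implies (iii). By Theorem~\ref{thm:collapse}(c), (iii) fails if (i) does.
\end{proof}

The order $1/\log n$ arises because a nonzero bounded analytic function in a half-plane decays at most exponentially along most of the real axis. The next lemma is an averaged form of this fact, which goes back to Ahlfors and Heins \cite{AH49}.

\begin{lemma}\label{lem:analytic}
Let $F\not\equiv0$ be analytic on $\{\operatorname{Re}w>0\}$ with $|F|\le1$. There is a number $\tau\ge0$ such that $W(x)=-\log|F(x)|-\tau x$ is nonnegative for $x>0$ and $\int_X^{2X}W(x)\dd x=o(X^2)$ as $X\to\infty$.
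\end{lemma}

\begin{proof}
Let $w_j$ be the zeros of $F$, with multiplicity, and $a_j=\operatorname{Re}w_j$. The canonical factorization in the half-plane \cite[Chapter~8]{H62} gives
\[
 -\log|F(x)|=\tau x+\int_\R\frac{x\dd\sigma(y)}{x^2+y^2}+\sum_j\frac12\log\Bigl(1+\frac{4xa_j}{|x-w_j|^2}\Bigr),
\]
where $\tau\ge0$, $\sigma$ is a nonnegative measure with $\int(1+y^2)^{-1}\dd\sigma<\infty$, and $\sum_ja_j/(1+|w_j|^2)<\infty$. Let $I_j$ be the integral of the $j$th summand over $[X,2X]$. If $|w_j|\ge4X$, then $|x-w_j|\ge|w_j|/2$ and $I_j\le16a_jX^2/|w_j|^2$. If $|w_j|<4X$ and $a_j\le X/2$, then $|x-w_j|\ge X/2$ and $I_j\le16a_j$. In the remaining case,
\[
 I_j\le\frac12\int_\R\log(1+32X^2/z^2)\dd z=\pi\sqrt{32}\,X\le36a_j .
\]
Consequently
\[
 \frac1{X^2}\int_X^{2X}W(x)\dd x\le\int_\R\frac{2\dd\sigma(y)}{X^2+y^2}+C\sum_j\frac{a_j}{X^2+|w_j|^2},
\]
which tends to $0$ by dominated convergence.
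\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\operatorname{Leb}$ denote Lebesgue measure. We show that for every $\gamma>0$
\begin{equation}\label{eq:notflat}
 \operatorname{Leb}\bigl\{\vt\in(0,\Theta]:D_T(\vt)\le e^{-\gamma/\Theta}\bigr\}=o(\Theta)\quad\text{as }\Theta\downarrow0 .
\end{equation}
For a function $h$ on $(0,1)$ with $|h|\le1$ and $\int h\dd P_0=0$ put
\[
 F_h(w)=\frac1{1+\omega(1)}\int h\exp\Bigl(\frac T{1+w}\Bigr)\dd P_0,\qquad\operatorname{Re}w>0 .
\]
The real part of $1/(1+w)$ lies in $(0,1)$, so the integrand is bounded by $1+e^T$. Hence $F_h$ is analytic and $|F_h|\le1$. Write $x=1/\vt-1$ for $\vt\in(0,1)$. If $h$ is a step function with finitely many steps, then
\begin{equation}\label{eq:FD}
 |F_h(x)|\le\Bigl|\int h\dd(P_{T,\vt}-P_0)\Bigr|\le C_hD_T(\vt).
\end{equation}

We claim that some step functions $h$ have $F_h\not\equiv0$ and an arbitrarily small constant $\tau$ in Lemma~\ref{lem:analytic}. Choose $b$ with $0<\nu(b,\infty)<1$, and let $h^*=\mathbf 1\{T>b\}-\nu(b,\infty)$. By Fatou's lemma,
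\[
 \int h^*e^{\vt T}\dd P_0=\int|h^*|\,|e^{\vt T}-e^{\vt b}|\dd P_0\ge c\vt
\]
for small $\vt$. So there is $c_2>0$ with $F_{h^*}(x_0)\ge2c_2/x_0$ for all large $x_0$. The conditional expectations of $h^*$ given the dyadic partitions are centered step functions, are bounded by $1$, and converge to $h^*$ almost everywhere. For fixed $x_0$ one of them, say $h$, has $F_h(x_0)\ge c_2/x_0$. As $W\ge0$, its constant satisfies $\tau\le x_0^{-1}\log(x_0/c_2)$. Letting $x_0\to\infty$ proves the claim.

Fix $\eta\in(0,1)$ and choose a step function $h$ with $\tau\le\gamma\eta/3$. Let $\Theta$ be small. If $\vt\in[\eta\Theta,\Theta]$, then $1/(2\Theta)\le x\le1/(\eta\Theta)$ and $\tau x\le\gamma/(3\Theta)$. If also $D_T(\vt)\le e^{-\gamma/\Theta}$, then \eqref{eq:FD} forces $W(x)\ge\gamma/(3\Theta)$. Since $|\mathrm d\vt/\mathrm dx|\le\Theta^2$, the set of these $\vt$ has measure at most
\[
 \Theta^2\cdot\frac{3\Theta}\gamma\int_{1/(2\Theta)}^{1/(\eta\Theta)}W(x)\dd x=o(\Theta).
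\]
Here we used Lemma~\ref{lem:analytic} on a number of intervals $[X,2X]$ that depends only on $\eta$. As $\eta$ is arbitrary, \eqref{eq:notflat} follows.

Finally, put $\delta=(1-2\beta)/4$ and choose $\gamma>0$ with $\gamma/\Theta_n\le\delta\log n$ for large $n$. By \eqref{eq:notflat}, all $\vt\in(0,\Theta_n]$ outside a set of measure $o(\Theta_n)$ satisfy $D_T(\vt)\ge n^{-\delta}$, and hence $n\eps_n^2D_T(\vt)^2\ge n^{2\delta}$. Theorem~\ref{thm:complete} applies to every sequence of such parameters. So the power of $\varphi_n(s)$ tends to $1$ uniformly over them, which proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH49} Ahlfors, L. and Heins, M. (1949). Questions of regularity connected with the Phragm\'en--Lindel\"of principle. \emph{Ann. of Math.} \textbf{50} 341--346.

\bibitem{AW17} Arias-Castro, E. and Wang, M. (2017). Distribution-free tests for sparse heterogeneous mixtures. \emph{TEST} \textbf{26} 71--94. arXiv:1308.0346.

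\bibitem{AY19} Arias-Castro, E. and Ying, A. (2019). Detection of sparse mixtures: higher criticism and scan statistic. \emph{Electron. J. Stat.} \textbf{13} 208--230.

\bibitem{B86} Birg\'e, L. (1986). On estimating a density using Hellinger distance and some other strange facts. \emph{Probab. Theory Related Fields} \textbf{71} 271--291.

\bibitem{Bo39} Boas, R. P. (1939). The Stieltjes moment problem for functions of bounded variation. \emph{Bull. Amer. Math. Soc.} \textbf{45} 399--404.

\bibitem{CJJ11} Cai, T. T., Jeng, X. J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. \emph{J. R. Stat. Soc. Ser. B} \textbf{73} 629--662.

\bibitem{CW14} Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory} \textbf{60} 2217--2232.

\bibitem{De83} Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{62} 475--483.

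\bibitem{D19} Ditzhaus, M. (2018). Signal detection via Phi-divergences for general mixtures. arXiv:1803.06519. Statements and theorem numbers refer to this preprint.

\bibitem{DJa18} Ditzhaus, M. and Janssen, A. (2018). Detectability of nonparametric signals: higher criticism versus likelihood ratio. \emph{Electron. J. Stat.} \textbf{12} 4094--4137.

\bibitem{DJ04} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} \textbf{32} 962--994.

\bibitem{DJ15} Donoho, D. and Jin, J. (2015). Higher criticism for large-scale inference, especially for rare and weak effects. \emph{Statist. Sci.} \textbf{30} 1--25.

\bibitem{H62} Hoffman, K. (1962). \emph{Banach Spaces of Analytic Functions}. Prentice-Hall, Englewood Cliffs.

\bibitem{I97} Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} \textbf{6} 47--69.

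\bibitem{IS03} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

\bibitem{JW07} Jager, L. and Wellner, J. A. (2007). Goodness-of-fit tests via phi-divergences. \emph{Ann. Statist.} \textbf{35} 2018--2053.

\bibitem{J00} Janssen, A. (2000). Global power functions of goodness of fit tests. \emph{Ann. Statist.} \textbf{28} 239--253.

\bibitem{K22} Kotekal, S. (2021). Statistical limits of sparse mixture detection. arXiv:2104.02507.

\bibitem{O95} Owen, A. B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing} 299--317. Springer, New York.

\bibitem{PS20} Porter, T. and Stewart, M. (2020). Beyond HC: more sensitive tests for rare/weak alternatives. \emph{Ann. Statist.} \textbf{48} 2230--2252.

\end{thebibliography}

\end{document}
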